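\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathcal{R}_k(\beta_0)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\done}{\hfill$\#$}

\begin{document}

\title{Size and Shape of the Region of Two-level D-optimal Designs under Logit and Probit Models with Many Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the set of slopes for which two levels per factor are enough for a locally D-optimal approximate design. The setting is a main-effects logit or probit model with $k$ continuous factors in $[-1,1]$, a fixed intercept, and $k$ large. If the slopes are independent and uniform on $[-B,B]$ with $B$ fixed, then, apart from an exponentially small probability, every D-optimal design on the cube is supported on its corners. For a constant $C$, this remains true with probability tending to one as $B$ grows up to $2^{k/2}k^{-C}$, while beyond $2^{k/2}k^{C}$ the probability that any corner design is D-optimal tends to zero. The set of slopes that admit a D-optimal corner design has volume $2^{k^2/2+O(k\log k)}$ and at least $2^{k^2-O(k\log k)}$ connected components.
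\end{abstract}

\section{Introduction}

Experiments with a binary response $Y$ are usually analyzed with a generalized linear model. In the main-effects model with $k$ factors, the logit or probit of $E(Y)$ equals
$$\eta=\beta_0+\beta_1x_1+\cdots+\beta_kx_k\ .$$
An observation carries information $\nu(\eta)$ times what it would carry in a linear model, where $\nu$ is determined by the link. The best design therefore depends on the coefficients. We follow Chernoff (1953) and treat them as given, and we use the D-criterion.

One line of work lets the factors vary continuously. Suppose that one factor may range over the whole real line. For this case Sitter and Torsney (1995), with two factors, and Yang, Zhang and Huang (2011), in general, found D-optimal designs that keep the bounded factors at their extreme levels and use the free factor to place $\eta$ at two opposite values. Radloff and Schwabe (2018) showed that on a ball two parallel sections of the sphere suffice. When every factor is confined to an interval, the optimal designs are mostly found numerically, and they often use interior levels (Atkinson and Woods, 2015; Huang, Li, Mandal and Yang, 2024).

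A second line of work fixes two levels per factor in advance and optimizes the allocation to the $2^k$ corners (Yang, Mandal and Majumdar, 2016). Under gamma models with a first-order predictor this loses nothing (Gaffke, Idais and Schwabe, 2019). Under binary response models it may. Tong, Volkmer and Yang (2014) connected the two lines for $k=2$. Their Theorem~5 is a necessary and sufficient condition for a corner design to be D-optimal on the whole square, and they used it to draw the region of slopes where this happens. In their Figure~3, the outline of the region for $\beta_0=-0.5$ falls into five pieces.

We ask how large this region is when there are $k$ factors, and how many pieces it has. We know of no earlier answer to either question. For logit and probit models with a fixed intercept and large $k$, we prove the following.
\begin{itemize}
\item[(i)] The region fills all but a vanishing fraction of the cube $[-B,B]^k$ for $1\le B\le 2^{k/2}k^{-C}$, and a vanishing fraction for $B\ge 2^{k/2}k^{C}$. Here $C$ is a constant.
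\item[(ii)] Its volume is $2^{k^2/2+O(k\log k)}$.
\item[(iii)] It has at least $2^{k^2-O(k\log k)}$ connected components. This count is sharp for components that contain a cube of side $k^{-C}2^{-k/2}$.
\end{itemize}
Statement (i) concerns exact optimality. For example, if the slopes are drawn from $U(-3,3)$ and $k$ is large, then with overwhelming probability the continuous design problem and the $2^k$ factorial problem have the same solutions.

Besides the equivalence theorem, the proofs use two ideas from earlier work. The quadratic equations that Tong, Volkmer and Yang (2014, Section~4) derived for $n\times(n-1)$ design matrices give an approximation to the optimal information matrix on the cube. Corners with a prescribed value of $\eta$ are counted by the Fourier method used for random number partitioning (Borgs, Chayes and Pittel, 2001).

Section~\ref{sec:setup} defines the region. Sections~\ref{sec:suff} and~\ref{sec:nec} give a sufficient condition and a necessary condition for a corner design to be optimal. Sections~\ref{sec:size} and~\ref{sec:pieces} deduce the size of the region and the number of its pieces, and Section~\ref{sec:scope} discusses the limits of the results. The longer proofs are in the Appendix.

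\section{The Boundary Region with $k$ Factors}
\label{sec:setup}

Let $n=k+1$, $\beta=(\beta_0,\ldots,\beta_k)'$ and $\X=\{1\}\times[-1,1]^k$. We write $x=(x_0,\ldots,x_k)'$ and $\eta=\beta'x$. A \emph{design} $\xi$ is a finitely supported probability measure on $\X$. It is \emph{D-optimal} if it maximizes the determinant of
$$M(\xi)=\int\nu(\beta'x)\,xx'\,d\xi(x)$$
among all designs on $\X$. A \emph{corner design} is one supported on $\{1\}\times\{-1,1\}^k$. The \emph{boundary region} is
$$\Reg=\{(\beta_1,\ldots,\beta_k)\in\R^k:\ \text{some corner design is D-optimal}\}\ .$$
It is closed, since the maximal determinants over all designs and over corner designs are continuous in $\beta$.

Put $v=1/\nu$. We assume that
\begin{equation}\label{A}
v(\eta)=\sum_{i\ge0}v_i\eta^{2i}\quad\text{for all real }\eta,\qquad\text{with every }v_i>0\ .
\end{equation}
The logit link satisfies \eqref{A}, with $v(\eta)=2+2\cosh\eta$. So does the probit link, because the integral formula for $\Phi(1-\Phi)$ (Owen, 1956) gives
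$$v(\eta)=\frac{\Phi(\eta)(1-\Phi(\eta))}{\Phi'(\eta)^2}=2\int_0^1\frac{e^{\eta^2(1-t^2)/2}}{1+t^2}\,dt\ .$$
Let $\omega(\eta)=\eta v'(\eta)/v(\eta)$. This is twice the mean of the distribution with weights proportional to $v_i\eta^{2i}$. As a function of $\eta^2\in[0,\infty)$ it is therefore smooth, has positive derivative, and increases from $0$ to $\infty$. Define $a_*>0$ by
$$\omega(a_*)=2/n\ .$$
Then $a_*$ is of exact order $n^{-1/2}$.

\medskip
\noindent\emph{Standing assumptions.} We fix $\nu$ satisfying \eqref{A} and a number $L\ge1$. We assume that $|\beta_0|\le L$ and that $k$ is sufficiently large in terms of $\nu$ and $L$. The positive constants $c$ and $C$, the fixed positive integers $C_1,C_2,\ldots$, and the constants in $O(\cdot)$ depend only on $\nu$ and $L$. We write $X\lesssim Y$ for $X\le n^CY$. The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and $e_0,\ldots,e_k$ are the coordinate vectors.

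\medskip
The next lemma is the equivalence theorem of Kiefer and Wolfowitz (1960), rescaled. It holds for every positive continuous $\nu$.

\begin{lemma}\label{lm:KW}
All D-optimal designs have the same information matrix $M$. Let $\phi=\kappa v$ with $\kappa>0$, and put
$$K=\kappa M^{-1}/n\ ,\qquad S(x)=\phi(\beta'x)-x'Kx\ .$$
Then $S\ge0$ on $\X$, and $S=0$ on the support of every D-optimal design $\xi$. The measure $d\mu=(n/\phi)\,d\xi$ satisfies $\int xx'\,d\mu=K^{-1}$ and $\int\phi\,d\mu=n$.
\end{lemma}

Under \eqref{A} we have $S(-x)=S(x)$. Hence $S\ge0$ on $-\X$ as well, and in particular on all of $\{-1,1\}^n$.

\begin{example}\label{ex:one}
Let $\beta=(0,\beta_1,0,\ldots,0)'$ with $\beta_1>a_*$. Cross the levels $x_1=\pm a_*/\beta_1$ with the full factorial in the other factors, using equal weights. With $\kappa=n/v(a_*)$, this design has
$$S(x)=\big[\phi(\eta)-n-(\eta^2-a_*^2)/a_*^2\big]+\sum_{j\ge2}(1-x_j^2)\ .$$
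The bracket is strictly convex in $\eta^2$ and has a double zero at $a_*^2$. So the design is D-optimal by the equivalence theorem, and no corner lies in the support of a D-optimal design. This is the design of Yang, Zhang and Huang (2011). It shows that $\mathcal R_k(0)$ misses points at distance $O(k^{-1/2})$ from the origin.
\end{example}

\section{A Sufficient Condition for Corner Designs}
\label{sec:suff}

We first construct an approximation to $K$. For $B\ge1/L$, call $\beta$ \emph{$B$-flat} if
$$\max_{0\le j\le k}|\beta_j|\le2L^2B\quad\text{and}\quad|\beta|\ge B\sqrt n/4\ .$$
Then $u=\beta/|\beta|$ has $u_j^2=O(1/n)$ for all $j$. For $0<t\le1$, let
\begin{equation}\label{dj}
d_j=\frac{1+\sqrt{1-4tu_j^2}}{2}\ ,\qquad\theta=\sum_{j=0}^k(1-d_j)\ ,
\end{equation}
and, when $\theta<1$, define $a>0$ by $a^2=|\beta|^2\theta(1-\theta)/t$.

\begin{lemma}\label{lm:K0}
Let $B\ge1/L$ and let $\beta$ be $B$-flat. There is a $t\in(0,1)$ with $\theta<1$ and $\theta=n\omega(a)/2$. Fix such a $t$ and put
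$$D=\Diag\{d_j\},\quad\lambda=\theta/a^2,\quad w=\sqrt t\,D^{-1}u,\quad K_0=D+\lambda\beta\beta',\quad\Sigma=K_0^{-1}.$$
\begin{itemize}
\item[(i)] $\Sigma=D^{-1}-ww'$ has unit diagonal, $\Sigma\beta=(1-\theta)D^{-1}\beta$, and $\beta'\Sigma\beta=a^2$.
\item[(ii)] $1-d_j=O(1/n)$, $|w-\sqrt t\,u|=O(1/n)$, $1-\theta\le a^2/|\beta|^2$, and $0<a_*-a\le\min\{B^{-2},a_*/2\}$.
\item[(iii)] With $\phi=nv/v(a)$ and $\psi(\eta)=\phi(\eta)-n-\lambda(\eta^2-a^2)$,
\begin{equation}\label{S0}
\phi(\beta'x)-x'K_0x=\psi(\beta'x)+\sum_{j=0}^kd_j(1-x_j^2)\ .
\end{equation}
Moreover $\psi(a)=\psi'(a)=0$, and $\psi(\eta)\ge c(|\eta|-a)^2$ for all $\eta$.
\end{itemize}
\end{lemma}

\begin{remark}
The numbers $d_j/(n-1)$ have the form of the allocations in Theorem~2 of Tong, Volkmer and Yang (2014), with weights $u_j^2$ and multiplier $4t$. There the multiplier is fixed by $\theta=1$. Here it is fixed by $\theta=n\omega(a)/2$.
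\end{remark}

The right side of \eqref{S0} vanishes only at corners with $\eta=\pm a$, and for most $\beta$ there are none. We need enough corners with $\eta$ close to $a$. For a nonzero $z\in\mathbb Z^n$ and an integer $m\ge1$, let
$$V=\{x\in\{-1,1\}^n:\ z'x=m\}\ ,$$
and let $E_V$ be the average over $V$. Let $W$ be the space of polynomials
$$q(x)=\alpha+b'x+x'Ax\ ,$$
where $b'z=0$ and $A$ is symmetric with zero diagonal and $Az=0$. Put $\|q\|^2=\alpha^2+|b|^2+2\|A\|_F^2$. This is the sum of squares of the coefficients of $q$, so their absolute values add up to at most $n\|q\|$. We call $(z,m)$ \emph{regular} if $V$ is nonempty and
\begin{equation}\label{regular}
E_Vq^2\ge\tfrac12\|q\|^2\ ,\qquad|E_Vq-\alpha|\le n^{-5/4}\|q\|\qquad\text{for all }q\in W.
\end{equation}

\begin{theorem}\label{thm:suff}
Under the standing assumptions there is a $C_1$ with the following property. Let $B\ge1/L$ and $\delta=n^{-C_1}/B$. Let $\beta$ be $B$-flat, with $a$ as in Lemma~\ref{lm:K0}. Suppose that for some regular pair $(z,m)$ and some $h>0$,
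$$\sum_{j=0}^k|\beta_j-hz_j|\le\delta\quad\text{and}\quad|hm-a|\le\delta\ .$$
Then every D-optimal design is a corner design.
\end{theorem}

The equation $z'x=m$ has solutions only if $\sum_jz_j\equiv m\pmod 2$. The next lemma shows that this is usually the only obstacle to regularity, as long as the entries of $z$ are well below $2^k$.

\begin{lemma}\label{lm:random}
Let $N\ge n$, $z_0$ and $m$ be integers with $|z_0|\le2L^2N$ and $1\le m\le N$. Let $z_1,\ldots,z_k$ be independent and uniform on $\{-N,\ldots,N\}$. Call $(z,m)$ \emph{good} if it is regular and $|z|\ge N\sqrt n/2$. Then
$$\Pr\Big\{\sum_{j=0}^kz_j\equiv m \ (\mathrm{mod}\ 2)\text{ and }(z,m)\text{ is not good}\Big\}\le e^{-ck}+n^{C_2}N2^{-k}\ .$$
\end{lemma}

\section{A Necessary Condition for Corner Designs}
\label{sec:nec}

When some slope is large, a small change in one level moves $\eta$ a long way. This pins down the linear predictor on the support of any D-optimal design. No flatness is needed here.

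\begin{theorem}\label{thm:nec}
Under the standing assumptions there is a $C_3$ with the following property. Suppose that $B=\max_{j\ge1}|\beta_j|\ge n^{C_3}$, and let $\xi$ be D-optimal.
\begin{itemize}
\item[(i)] Every support point $x$ of $\xi$ satisfies $\big||\beta'x|-a_*\big|\le n^{C_3}/B$.
\item[(ii)] Every $f\in\R^n$ can be written as $f=g+s\beta$ with $g\in\R^n$, $s\in\R$ and
$$|g|+|s|\le n^{C_3}\max\{|f'x|:\ x\text{ in the support of }\xi\}\ .$$
\end{itemize}
\end{theorem}

Theorems~\ref{thm:suff} and~\ref{thm:nec} point to the same scale. Both ask for corners at which $|\eta|$ is within about $1/B$ of $a_*$. With slopes of size $B$, the $2^k$ corner values of $\eta$ are spread over a range of about $B$, up to powers of $k$. One therefore expects about $2^k/B^2$ usable corners. The next section makes this heuristic precise.

\section{Size of the Boundary Region}
\label{sec:size}

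\begin{theorem}\label{thm:size}
Assume \eqref{A} and fix $L\ge1$. There are constants $c,C>0$ such that the following hold for all sufficiently large $k$, all $|\beta_0|\le L$ and all $B\ge1/L$. Let $\beta_1,\ldots,\beta_k$ be independent and uniform on $[-B,B]$.
\begin{itemize}
\item[(i)] With probability at least $1-e^{-ck}-k^CB^22^{-k}$, every D-optimal design is a corner design.
\item[(ii)] The probability that some corner design is D-optimal is at most $(k^C2^{k/2}/B)^k$.
\item[(iii)] The volume of $\Reg$ lies between $(k^{-C}2^{k/2})^k$ and $(k^C2^{k/2})^k$.
\end{itemize}
\end{theorem}

\begin{example}
Take the logit link and any fixed $\beta_0$, and draw $\beta_1,\beta_2,\ldots$ independently from $U(-3,3)$. By part (i) and the Borel--Cantelli lemma, almost surely the model with the first $k$ factors has only corner designs as its D-optimal designs, for all but finitely many $k$. For those $k$, an optimal allocation for the $2^k$ factorial cannot be improved by any choice of interior levels.
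\end{example}

\section{Pieces of the Boundary Region}
\label{sec:pieces}

Let $m\ge1$ be an integer, $h=a_*/m$, and $z\in\mathbb Z^n$. At $\beta=hz$, the corners with $z'x=\pm m$ have exactly $\eta=\pm a_*$. A small perturbation of $\beta$ spoils these corners before it brings any others close to $\pm a_*$. To state this, for $z\neq0$ write
$$\beta=(1+t)hz+\gamma\quad\text{with }\gamma'z=0\ ,\qquad\rho_z(\beta)=a_*|t|+\sqrt n\,|\gamma|\ .$$

\begin{lemma}\label{lm:moat}
There is a $C_4$ with the following property. If $h=a_*/m$ and $h^2\max_{j\ge1}|z_j|\ge n^{C_4}$, then no $\beta$ with $|\beta_0|\le L$ and $\rho_z(\beta)=h/4$ admits a D-optimal corner design.
\end{lemma}

When $(z,m)$ is good and $h$ is suitably chosen, Theorem~\ref{thm:suff} places a small cube of slopes near $hz$ inside the region. Lemma~\ref{lm:moat} encloses that cube in a surface that the region does not meet. Counting the vectors $z$ gives our last theorem.

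\begin{theorem}\label{thm:pieces}
Assume \eqref{A} and fix $L\ge1$. There is a constant $C$ such that, uniformly in $|\beta_0|\le L$ as $k\to\infty$, the number of connected components of $\Reg$ that contain a cube of side $k^{-C}2^{-k/2}$ is
$$2^{k^2+O(k\log k)}\ .$$
In particular, $\Reg$ has at least $2^{k^2-O(k\log k)}$ connected components.
\end{theorem}

\section{Scope of the Results}
\label{sec:scope}

Some assumption on $\nu$ is needed, as the Poisson model shows.

\begin{example}
Let $\nu(\eta)=e^\eta$. We claim that $\Reg\subset[-1,1]^k$ for every $k$ and $\beta_0$. Suppose that a corner design is D-optimal, and by symmetry let $\beta_j<0$. Use the notation of Lemma~\ref{lm:KW}. Let $\mu_1$ be the restriction of $\mu$ to $\{x_j=1\}$ and let $f=e_0+e_j$. At a support point with $x_j=1$ we have $\partial S/\partial x_j\le0$, that is, $|\beta_j|\phi\le2e_j'Kx$. Hence
$$|\beta_j|\int\phi\,d\mu_1\le\int(e_j'Kx)(x'f)\,d\mu=e_j'f=1\ .$$
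On the other hand, $(f'x)^2\le(f'K^{-1}f)\,\phi$ on the support and $\int(f'x)^2d\mu_1=f'K^{-1}f$. Thus $\int\phi\,d\mu_1\ge1$, and $|\beta_j|\le1$.
\end{example}

Our results are asymptotic in $k$, and we have not tried to make the constants small. They do not decide any particular small $k$, and they locate the threshold $2^{k/2}$ only up to a power of $k$. We have no upper bound on the number of components that are too small to be counted in Theorem~\ref{thm:pieces}. Asymmetric links, such as the complementary log-log, are not covered.

\appendix

\section{Appendix}

\subsection{Proof of Lemma~\ref{lm:K0}}

By \eqref{dj}, $d_j(1-d_j)=tu_j^2$. Hence $1-d_j=O(1/n)$, $|w-\sqrt t\,u|=O(1/n)$ and $\theta=t\sum_ju_j^2/d_j\ge t$. The function $\theta$ is continuous and increasing in $t$, so it reaches $1$ at some $t_1\le1$. As $t\to0$ we have $\theta\to0$ and $a\to|\beta|$. As $t\to t_1$ we have $\theta\to1$ and $a\to0$. So $\theta-n\omega(a)/2$ changes sign on $(0,t_1)$, which gives the required $t$.

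Since $w_j^2=(1-d_j)/d_j$, the matrix $D^{-1}-ww'$ has unit diagonal. Since $w'Dw=\theta<1$, its inverse is $D+tuu'/(1-\theta)=K_0$. From $w'u=\theta/\sqrt t$ we get $\Sigma u=(1-\theta)D^{-1}u$ and $u'\Sigma u=\theta(1-\theta)/t$. This proves (i).

Next, $1-\theta=(t/\theta)a^2/|\beta|^2\le a^2/|\beta|^2$, and $\theta<1$ gives $a<a_*$. Also
$$1-\theta=\tfrac n2\big(\omega(a_*)-\omega(a)\big)\ge cn(a_*^2-a^2)\ .$$
Therefore $a_*-a=O(n^{-5/2}B^{-2})$, which completes (ii).

Identity \eqref{S0} follows from $\sum_jd_j=n-\lambda a^2$. We have $\psi(a)=0$ and $a\psi'(a)=n\omega(a)-2\theta=0$. As a function of $\eta^2$, $\psi$ has second derivative at least $2nv_2/v(a)$. So $\psi(\eta)\ge cn(\eta^2-a^2)^2\ge cna^2(|\eta|-a)^2$, and $na^2$ is bounded below. \done

\subsection{Proof of Theorem~\ref{thm:suff}}

The exponents hidden in $\lesssim$ do not depend on $C_1$, which we take large in terms of them. Use Lemma~\ref{lm:KW} with $\phi=nv/v(a)$. For $x\in\R^n$ put $\sigma=z'x/m$ and $\|x\|_0^2=x'K_0x$. The hypotheses give
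\begin{equation}\label{sigma}
|\eta/a-\sigma|\le(\delta/a)(|x|+|\sigma|)\ .
\end{equation}
Since $\|x\|_0^2=\sum_jd_jx_j^2+\theta\eta^2/a^2$, the norm $\|x\|_0$ is within constant factors of $|x|+|\sigma|$. So $f=z/m-\beta/a$ satisfies $|f'x|\lesssim\delta\|x\|_0$ for all $x$, that is, $f'\Sigma f\lesssim\delta^2$. Using $\beta'\Sigma\beta=a^2$ and $\Sigma\preceq2I$, we obtain
\begin{equation}\label{dual}
|z'\Sigma z/m^2-1|\lesssim\delta\ ,\qquad|\Sigma z/m-\Sigma\beta/a|\lesssim\delta\ .
\end{equation}

\emph{Step 1: weights on $V$ that match $\Sigma$.} For $q\in W$ define
$$\ell(q)=\alpha+b'\Sigma z/m+\tr(A\Sigma)\ .$$
We have $|b'\beta|\le\delta|b|$ and $|b'(D^{-1}-I)\beta|=O(|b||\beta|/n)$. Also $(1-\theta)|\beta|/a\le a/|\beta|=O(1/n)$. With Lemma~\ref{lm:K0}(i) and \eqref{dual}, these give $b'\Sigma z/m=O(n^{-2})|b|$. Further, $\tr(A\Sigma)=-w'Aw=O(n^{-2})\|A\|_F$, because $Az=0$ and $\dist(w,\R z)=O(1/n)$. By \eqref{regular}, it follows that $|\ell(q)-E_Vq|\le2n^{-5/4}\|q\|$.

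By \eqref{regular}, $E_V$ defines an inner product on $W$. So there is a $g\in W$ with $E_V(gq)=\ell(q)-E_Vq$ for all $q\in W$. Taking $q=g$ shows that $\|g\|\le4n^{-5/4}$, so $|g|\le1/2$ on $V$. Thus $\tilde EF=E_V[(1+g)F]$ is the expectation under a probability measure on $V$ with density at least $1/2$, and $\tilde Eq=\ell(q)$ for $q\in W$.

\emph{Step 2: $K$ is close to $K_0$.} Put $\Delta=K-K_0$, $H=\Sigma^{1/2}K\Sigma^{1/2}$ and $\epsilon=\|H-I\|_F$. Then $|x'\Delta y|\le\epsilon\|x\|_0\|y\|_0$ for all $x,y$. Let $P$ be the orthogonal projection onto $z^\perp$. Then $x=Px+\sigma p$, where $p=mz/|z|^2$ has $|p|\le1$ and $\|p\|_0=O(1)$.

Choose $\kappa_0,\ldots,\kappa_k$ so that $A=P\Delta_1P$ has zero diagonal, where $\Delta_1=\Delta-\Diag\{\kappa_j\}$. This is a linear system with matrix
$$(P_{ij}^2)\succeq\Diag\{1-2z_j^2/|z|^2\}\succeq I/2\ ,$$
so it has a solution with $|\kappa_j|\lesssim\epsilon$. With $b=2P\Delta_1p$ and $\alpha=p'\Delta_1p+\sum_j\kappa_j$, we get
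\begin{equation}\label{decomp}
x'\Delta x=\sum_j\kappa_j(x_j^2-\sigma^2)+\alpha\sigma^2+\sigma b'x+x'Ax\ .
\end{equation}
Here $q=\alpha+b'x+x'Ax$ belongs to $W$, and $|\alpha|\lesssim\epsilon$. As $\Sigma$ has unit diagonal,
$$\tr H-n=\tr(\Delta\Sigma)=\ell(q)+\Big(\alpha-\sum_j\kappa_j\Big)\big(z'\Sigma z/m^2-1\big)\ .$$
By \eqref{dual} and Step 1,
\begin{equation}\label{trace}
|\tr H-n-\tilde Eq|\lesssim\delta\epsilon\ .
\end{equation}
On $V$ we have $x'\Delta x=q(x)$ and $|\eta-a|\le2\delta$. So $S\ge0$ and \eqref{S0} give
\begin{equation}\label{upper}
q(x)\le\psi(\eta)\lesssim\delta^2\qquad(x\in V).
\end{equation}
By \eqref{S0}, $x'K_0x\le\phi$ on $\X$. Hence $\tr H^{-1}=\int x'K_0x\,d\mu\le n$. The eigenvalues of $H$ are positive and at most $1+\epsilon$, so
$$\tr H-n\ge\tr(H+H^{-1}-2I)\ge\epsilon^2/(1+\epsilon)\ .$$
With \eqref{trace} and \eqref{upper}, this gives $\epsilon^2/(1+\epsilon)\lesssim\delta^2+\delta\epsilon$. Therefore $\epsilon\lesssim\delta$.

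Since $\tr H\ge n$, \eqref{trace} now gives $-\tilde Eq\lesssim\delta^2$. With \eqref{upper} we get $E_V|q|\le2\tilde E|q|\lesssim\delta^2$. Finally $\frac12\|q\|^2\le E_Vq^2\le n\|q\|E_V|q|$. We have shown that
\begin{equation}\label{small}
\epsilon\lesssim\delta\ ,\qquad|\kappa_j|\lesssim\delta\ ,\qquad\|q\|\lesssim\delta^2\ .
\end{equation}

\emph{Step 3: support points are corners.} Let $x$ be a support point of a D-optimal design, replaced by $-x$ if necessary so that $\eta\ge0$. Put $y=|\eta-a|$ and $r=\sum_j(1-x_j^2)$. From $S(x)=0$ and \eqref{S0} we get $x'\Delta x\ge c(y^2+r)$. From \eqref{sigma} we get $|\sigma-1|\lesssim y+\delta$, so \eqref{decomp} and \eqref{small} give
$$x'\Delta x\lesssim\delta r+\delta y^2+\delta y+\delta^2\ .$$
Comparing the two bounds yields $y\lesssim\delta$ and $r\lesssim\delta^2$.

Suppose that $|x_j|<1$ for some $j\ge1$. Then $\partial S/\partial x_j=0$ at $x$, that is,
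$$2d_jx_j=\beta_j\psi'(\eta)-2e_j'\Delta x\ .$$
The left side has absolute value at least $1$, since $r$ is small. On the right side, $|\psi'(\eta)|\lesssim\delta$, $\|e_j\|_0\lesssim B$ and $\|x\|_0\lesssim1$. Hence $1\lesssim B\delta=n^{-C_1}$, a contradiction. \done

\subsection{Proof of Lemma~\ref{lm:random}}

Let $E_0$ be the average over $x\in\{-1,1\}^n$. If the parity condition holds, $z'x-m$ is always even. So for every function $F$,
\begin{equation}\label{fourier}
\pi E_0(F1_V)=\int_{-\pi/2}^{\pi/2}e^{-ism}E_0(Fe^{isz'x})\,ds\ .
\end{equation}
Put $s_0=1/(2L^2N)$ and $J=\{s_0<|s|\le\pi/2\}$.

\emph{The integral over $J$.} For $F=\prod_{j\in T}x_j$ with $|T|\le4$, this part of \eqref{fourier} is
$$R_T=\int_Je^{-ism}\prod_{j\in T}i\sin(z_js)\prod_{j\notin T}\cos(z_js)\,ds\ .$$
Let $G$ be $1_J$ times the product of the factors with $j<k$, and let $\hat G(l)=\int Ge^{-ils}ds$. Then $R_T=\frac12[\hat G(m-z_k)\pm\hat G(m+z_k)]$. By Parseval's identity, the mean of $|R_T|^2$ over $z_k$ is at most $2\pi(2N+1)^{-1}\int|G|^2$. At least $k-5$ of the factors with $1\le j<k$ are cosines. Averaging over the remaining $z_j$ gives
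$$E|R_T|^2\le\frac{\pi}{N}\int_J\Big(\frac{1+f_N(s)}2\Big)^{k-5}ds\ ,\qquad f_N(s)=E\cos(2z_1s)=\frac{\sin((2N+1)s)}{(2N+1)\sin s}\ .$$
On $J$ we have $|f_N(s)|\le1/(N|s|)$. For $N|s|\le2$ we also have $1-f_N(s)=2E\sin^2(z_1s)\ge cN^2s^2$. Hence $f_N\le1-c$ throughout $J$. Splitting the integral at $|s|=n/N$ gives
$$N^2E|R_T|^2=O(ne^{-ck}+N2^{-k})\ .$$
There are at most $n^4$ sets $T$. By Markov's inequality, and by Hoeffding's inequality for $\sum_jz_j^2$, we have
\begin{equation}\label{event}
|R_T|\le n^{-6}/N\ \text{ for all }|T|\le4\ ,\qquad|z|\ge N\sqrt n/2\ ,
\end{equation}
outside an event of probability at most $e^{-ck}+n^{C_2}N2^{-k}$. It remains to show that \eqref{event} and the parity condition imply regularity.

\emph{The integral over $|s|\le s_0$.} Put $u=z/|z|$, $t=s|z|$, $t_0=s_0|z|$ and $\gamma=m/|z|$. Then $u_j^2=O(1/n)$, $t_0\ge c\sqrt n$ and $\gamma\le2/\sqrt n$. For $|t|\le t_0$ we have $|tu_j|\le1$. So $\chi(t)=\prod_j\cos(tu_j)$ lies between $e^{-t^2}$ and $e^{-t^2/2}$. Put $\tau_j=\tan(tu_j)$ and $r=\tau-tu$. Then $\tau_j^2=O(t^2/n)$, $|r|=O(|t|^3/n)$, and $r$ is odd in $t$.

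Define $E_tF=E_0(Fe^{itu'x})/\chi(t)$. Under this complex product measure the $x_j$ have means $i\tau_j$ and variances $1+\tau_j^2$. For $q\in W$ we have $b'\tau=b'r$ and $A\tau=Ar$. Expanding $q$ about $i\tau$ gives
\begin{align*}
E_tq&=\alpha+ib'r-r'Ar\ ,\\
E_tq^2&=(E_tq)^2+\sum_j(1+\tau_j^2)(b+2iAr)_j^2+2\sum_{j,l}(1+\tau_j^2)(1+\tau_l^2)A_{jl}^2\\
&=\|q\|^2\big[1+O((1+t^{12})/n)\big]\ .
\end{align*}
The number $Z=\int_{-t_0}^{t_0}\cos(\gamma t)\chi(t)\,dt$ is bounded above and below by positive constants. Apply \eqref{fourier} to $F=1$, $q$ and $q^2$. The absolute coefficients of these polynomials add up to at most $1$, $n\|q\|$ and $n^2\|q\|^2$. Using \eqref{event} and $|z|=O(N\sqrt n)$, we get
\begin{align*}
\pi|z|E_0(1_V)&=Z+O(n^{-3})\ ,\\
\pi|z|E_0(q1_V)&=\alpha Z+O(n^{-3/2})\|q\|\ ,\\
\pi|z|E_0(q^21_V)&=\big(Z+O(1/n)\big)\|q\|^2\ .
\end{align*}
In the second line, the odd term $ib'r$ contributes $\int\sin(\gamma t)\,b'r\,\chi\,dt=O(\gamma/n)|b|$. The first line shows that $V$ is nonempty, and dividing by it gives \eqref{regular}. \done

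\subsection{Proof of Theorem~\ref{thm:nec}}

The exponents hidden in $\lesssim$ do not depend on $C_3$, which we take large in terms of them. Use Lemma~\ref{lm:KW} with $\phi=nv/v(a_*)$, so that $\mu$ has total mass at most $2$. After relabeling and reflecting the factors, assume that $\beta_k=B$. Take $y=(x_0,\ldots,x_{k-1})'$ and $\eta$ as coordinates, and write
$$x'Kx=y'Ay+2\eta\,b'y+\lambda\eta^2\ .$$
Let $\tilde K$ be the matrix of this form. Its inverse is the second moment matrix of $(y,\eta)$ under $\mu$.

The set $\X$ contains all points with $y_0=1$, $|y_j|\le1/(2k)$ for $j\ge1$, and $|\eta|\le1$. On these points $x'Kx\le\phi(1)=O(n)$. Since $\tilde K$ is positive definite, the triangle inequality for its norm shows that all its entries are $\lesssim1$. Consequently
\begin{equation}\label{moment}
|g|^2+s^2\lesssim\int(g'y+s\eta)^2d\mu\qquad\text{for all }g\in\R^k,\ s\in\R\ .
\end{equation}
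Writing $f'x=g'y+s\eta$ and appending a zero to $g$ proves (ii).

Let $x$ be a support point, and let $x^0\in\X$ have $\beta'x^0=0$. The derivative of $S$ at $x$ in the direction $x^0-x$ is nonnegative. With the Cauchy--Schwarz inequality this gives
$$\eta\phi'(\eta)\le2\phi(\eta)-2x'Kx^0\le2\phi(\eta)+2\sqrt{\phi(\eta)\phi(0)}\le4\phi(\eta)\ .$$
So $\omega(\eta)\le4$, and $|\eta|\le\eta_1$ on the support for a constant $\eta_1$.

Let $(y,\eta)$ be a support point and let $|\zeta|\le\eta_1+1$. Moving toward one of the points $(1,0,\ldots,0,\pm1)'$, we reach a point $(\tilde y,\zeta)$ of $\X$ with $|\tilde y-y|\lesssim|\zeta-\eta|/B$. Now $S(\tilde y,\zeta)\ge0=S(y,\eta)$, and the entries of $\tilde K$ are $\lesssim1$. Hence there is an $\epsilon\lesssim1/B$, common to all support points, such that
\begin{equation}\label{move}
\phi(\zeta)-\phi(\eta)-\lambda(\zeta^2-\eta^2)-2(\zeta-\eta)b'y\ge-\epsilon|\zeta-\eta|\ .
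\end{equation}
Letting $\zeta\to\eta$ from both sides, and then taking $\zeta=-\eta$, we get
\begin{equation}\label{two}
|\phi'(\eta)-2\lambda\eta-2b'y|\le\epsilon\ ,\qquad\eta\,b'y\ge-\epsilon|\eta|/2\ .
\end{equation}
The last row of $\tilde K\tilde K^{-1}=I$ reads
$$\int(b'y+\lambda\eta)\,y\,d\mu=0\ ,\qquad\int(b'y+\lambda\eta)\,\eta\,d\mu=1\ .$$
The first identity gives $\int(b'y)^2d\mu=-\lambda\int\eta\,b'y\,d\mu$. In particular $\int\eta\,b'y\,d\mu\le0$. With the second part of \eqref{two} and with \eqref{moment}, we obtain
\begin{equation}\label{bsmall}
\int|\eta\,b'y|\,d\mu\lesssim\epsilon\ ,\qquad|b|^2\lesssim\epsilon\ .
\end{equation}
The second identity, the first part of \eqref{two}, and $\phi\,d\mu=n\,d\xi$ give
\begin{equation}\label{mean}
\Big|\int\omega(\eta)\,d\xi-\omega(a_*)\Big|\lesssim\epsilon\ .
\end{equation}

Take two support points, with predictors $\eta$ and $\tilde\eta$. Apply \eqref{move} to both with $\zeta^2=(\eta^2+\tilde\eta^2)/2$, and add. Since $\phi$ is strongly convex in $\eta^2$,
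$$(\eta^2-\tilde\eta^2)^2\lesssim\phi(\eta)+\phi(\tilde\eta)-2\phi(\zeta)\lesssim\epsilon+|b|\lesssim\epsilon^{1/2}\ .$$
On $[0,\eta_1^2]$, the derivative of $\omega$ with respect to $\eta^2$ is bounded above and below. So \eqref{mean} gives $|\eta^2-a_*^2|\lesssim\epsilon^{1/4}$, and hence $|\eta|\ge a_*/2$ on the support.

This lower bound improves \eqref{bsmall} to $\int|b'y|\,d\mu\lesssim\epsilon$. By \eqref{moment},
$$|b|^2\lesssim\int(b'y)^2d\mu\le\sqrt n\,|b|\int|b'y|\,d\mu\ ,$$
so $|b|\lesssim\epsilon$. Then \eqref{two} gives $|\phi'(\eta)/\eta-2\lambda|\lesssim\epsilon$ on the support. By \eqref{A}, the derivative of $\phi'(\eta)/\eta$ with respect to $\eta^2$ is at least $cn$. So any two values of $\eta^2$ on the support differ by $\lesssim\epsilon$. A second use of \eqref{mean} gives $|\eta^2-a_*^2|\lesssim\epsilon$, which proves (i). \done

\subsection{Proof of Theorem~\ref{thm:size}}

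For (i), put $\delta=n^{-C_1}/B$, $N=\lceil nB/\delta\rceil$ and $h=2B/(2N+1)$. Then $h\le\delta/n$ and $n\le N\lesssim B^2$. Let $z_j$ be an integer nearest to $\beta_j/h$, for $0\le j\le k$. Then $z_1,\ldots,z_k$ are independent and uniform on $\{-N,\ldots,N\}$, $|z_0|\le2L^2N$, and $\sum_j|\beta_j-hz_j|\le\delta$.

Let $\mathcal M$ be the set of positive integers $m$ with $a_*-B^{-2}-h\le hm\le a_*+h$. This set is not random, and it contains integers of both parities. Its elements are at most $N$, and their number is at most $3+B^{-2}/h\lesssim1$. By Lemma~\ref{lm:random}, outside an event of probability $\lesssim e^{-ck}+B^22^{-k}$, the pair $(z,m)$ is good for every $m\in\mathcal M$ of the right parity. In that case $|z|\ge N\sqrt n/2$, so $\beta$ is $B$-flat. By Lemma~\ref{lm:K0}(ii), some $m\in\mathcal M$ of the right parity has $|hm-a|\le h$. Theorem~\ref{thm:suff} now gives (i).

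Taking $B=2^{k/2}k^{-C}$ with $C$ large, (i) shows that $\Reg$ fills at least half of $[-B,B]^k$. This is the lower bound in (iii).

For the upper bound, consider a point of $\Reg$ outside $[-2^{k/2},2^{k/2}]^k$, and put $\epsilon=n^{C_3}2^{-k/2}$. The support of a D-optimal corner design spans $\R^n$. So it contains $k$ corners whose last $k$ coordinates form the rows of a nonsingular matrix $X$ with entries $\pm1$. By Theorem~\ref{thm:nec}(i), each coordinate of $X(\beta_1,\ldots,\beta_k)'$ lies within $\epsilon$ of $a_*-\beta_0$ or of $-a_*-\beta_0$. Since $|\det X|\ge1$, each $X$ accounts for a set of slopes of volume at most $(4\epsilon)^k$. There are at most $2^{k^2}$ such matrices. The volume of $\Reg$ is therefore at most
$$(2\cdot2^{k/2})^k+2^{k^2}(4\epsilon)^k\le(k^C2^{k/2})^k\ .$$
This proves (iii), and dividing by $(2B)^k$ proves (ii). \done

\subsection{Proof of Lemma~\ref{lm:moat}}

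Suppose that $\rho_z(\beta)=h/4$ and that a corner design is D-optimal. Put $B_z=h\max_{j\ge1}|z_j|$, so that $B_z\ge n^{C_4}/h\ge n^{C_4}$. We have $|t|\le1/4$ and $|\gamma|\le h/4$, whence $\max_{j\ge1}|\beta_j|\ge B_z/2$. For $C_4$ large, Theorem~\ref{thm:nec} applies. It shows that every support point, after a change of sign, satisfies $|\beta'x-a_*|\le\epsilon$, where $\epsilon=2n^{C_3-C_4}h$. Now
$$\beta'x-a_*=(1+t)h(z'x-m)+(ta_*+\gamma'x)\ ,\qquad|ta_*+\gamma'x|\le h/4\ .$$
If the integer $z'x-m$ were nonzero, then $|\beta'x-a_*|\ge h/2>\epsilon$. So $z'x=m$, and $|(\beta-hz)'x|\le\epsilon$ on the whole support.

By Theorem~\ref{thm:nec}(ii), $\beta-hz=g+s\beta$ with $|g|+|s|\lesssim\epsilon$. Thus $\beta=(hz+g)/(1-s)$. Since $|hz|\ge1$, this gives $|t|+|\gamma|\lesssim\epsilon$. Hence $h/4=\rho_z(\beta)\lesssim n^{-C_4}h$, with a hidden exponent that does not depend on $C_4$. This is impossible for large $C_4$. \done

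\subsection{Proof of Theorem~\ref{thm:pieces}}

For any fixed $C$, the upper bound follows by dividing the volume bound of Theorem~\ref{thm:size}(iii) by the volume of the cube.

For the lower bound, we first choose a grid that nearly contains $\beta_0$. Put $l_0=2n^{C_1+C_4+2}$ and $m_0=\lceil2^{k/2}n^{-C_5}\rceil$, with $C_5$ to be chosen. By Dirichlet's approximation theorem, there are integers $l$ and $z_0$ with $1\le l\le l_0$ and $|lm_0\beta_0/a_*-z_0|\le1/l_0$. Set
$$m=lm_0,\quad h=a_*/m,\quad N=m^2n^{C_4+2},\quad B=hN,\quad\delta=n^{-C_1}/B\ .$$
Then $hB=a_*^2n^{C_4+2}$ lies between $2n^{C_4}$ and $n^{C_4+2}$. It follows that
$$|\beta_0-hz_0|\le h/l_0\le\delta/2\ ,\qquad\delta\le n^{-C_1}h\ ,\qquad|z_0|\le N/2\ .$$
Choose $C_5$ so large that $n^{C_2}N2^{-k}\le1/20$. Up to factors $n^{O(1)}$, $N$ equals $2^k$ and $B$ equals $2^{k/2}$.

The parity condition of Lemma~\ref{lm:random} has probability at least $1/3$. So at least a quarter of the vectors $(z_1,\ldots,z_k)\in\{-N,\ldots,N\}^k$ make $(z,m)$ good. For each such $z$, let $I_z$ be the cube of slopes with $|\beta_j-hz_j|\le\delta/(2n)$ for $1\le j\le k$. Its side is at least $k^{-C}2^{-k/2}$. For slopes in $I_z$, the vector $\beta$ is $B$-flat and $\sum_j|\beta_j-hz_j|\le\delta$. Also $|hm-a|=a_*-a\le B^{-2}\le\delta$. By Theorem~\ref{thm:suff}, $I_z\subset\Reg$.

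Since $|z|\ge N\sqrt n/2$ and $|z_0|\le N/2$, we have $\max_{j\ge1}|z_j|\ge N/2$. So Lemma~\ref{lm:moat} applies to $z$. The function $\rho_z$ is continuous, and it is at most $2\sqrt n\,\delta<h/4$ on $I_z$. Hence the component of $\Reg$ that contains $I_z$ lies in $\{\rho_z<h/4\}$. If this component also contains $I_{\tilde z}$, then
$$\dist(\tilde z,\R z)\le\frac{\delta}{h}+\frac1{4\sqrt n}<\frac14\ .$$
Let $j$ be an index with $|z_j|$ maximal. Suppose that two such vectors $\tilde z$ agree in coordinate $j$. Their difference is $sz+f$ with $|f|<1/2$, and then $|sz_j|<1/2$. So every coordinate of the difference is less than $1$ in absolute value, and the two vectors are equal. Each component therefore contains at most $2N+1$ of the cubes. The number of components that contain one is at least
$$\tfrac14(2N+1)^{k-1}\ge2^{k^2-O(k\log k)}\ .$$
\done

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
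\item Atkinson, A.~C. and Woods, D.~C. (2015). Designs for generalized linear models. In \emph{Handbook of Design and Analysis of Experiments}. Chapman and Hall/CRC. arXiv:1510.05253.
\item Borgs, C., Chayes, J. and Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. \emph{Random Structures and Algorithms} 19, 247--288.
\item Chernoff, H. (1953). Locally optimal designs for estimating parameters. \emph{Annals of Mathematical Statistics} 24, 586--602.
\item Gaffke, N., Idais, O. and Schwabe, R. (2019). Locally optimal designs for gamma models. \emph{Journal of Statistical Planning and Inference} 203, 199--214.
\item Huang, Y., Li, K., Mandal, A. and Yang, J. (2024). ForLion: a new algorithm for D-optimal designs under general parametric statistical models with mixed factors. arXiv:2309.09367.
\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics} 12, 363--366.
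\item Owen, D.~B. (1956). Tables for computing bivariate normal probabilities. \emph{Annals of Mathematical Statistics} 27, 1075--1090.
\item Radloff, M. and Schwabe, R. (2018). Locally D-optimal designs for a wider class of non-linear models on the $k$-dimensional ball with applications to logit and probit models. arXiv:1809.08121.
\item Sitter, R.~R. and Torsney, B. (1995). Optimal designs for binary response experiments with two design variables. \emph{Statistica Sinica} 5, 405--419.
\item Tong, L., Volkmer, H.~W. and Yang, J. (2014). Analytic solutions for D-optimal factorial designs under generalized linear models. \emph{Electronic Journal of Statistics} 8, 1322--1344. Numbering as in arXiv:1306.5289.
\item Yang, J., Mandal, A. and Majumdar, D. (2016). Optimal designs for $2^k$ factorial experiments with binary response. \emph{Statistica Sinica} 26, 385--411.
\item Yang, M., Zhang, B. and Huang, S. (2011). Optimal designs for generalized linear models with multiple design variables. \emph{Statistica Sinica} 21, 1415--1430.
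\end{list}

\end{document}
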